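\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title[Hybrid band strategies in the dual model]{Hybrid band strategies in the dual model: optimality under concave piecewise affine transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
P\'erez and Yamazaki \cite{PY} solved the dividend problem for a spectrally positive L\'evy process with positive mean when payments can be made both at Poisson times and at arbitrary times, with proportional costs. We let each kind of payment carry its own concave cost, possibly with a fixed charge, and allow any finite mean. The value function is shown to be concave up to some level and convex beyond it. When the costs have finitely many affine pieces, we deduce the optimality of a strategy that assigns one interval of surplus levels and one target to each piece. For one fixed and one proportional cost on each kind of payment, we classify these intervals, show that they can be bounded even for a profitable company, and express the value function through scale functions.

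\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 91G05.
\end{abstract}
\maketitle

\section{Introduction}

De Finetti's problem asks how a company should distribute its surplus so that the expected net present value (NPV) of the dividends paid before ruin is as large as possible. In the \emph{hybrid} version, due to Avanzi et al.\ \cite{ATW}, \emph{periodic} dividends can be paid at the arrival times of a Poisson process, and \emph{extraordinary} (or continuous) dividends can be paid at any time at a different cost. P\'erez and Yamazaki \cite{PY} solved this problem in the dual model, where the surplus is a spectrally positive L\'evy process, for a positive mean and proportional costs. Let $q$ be the discount rate, $r$ the Poisson rate, and $\beta$ the net value of a unit of extraordinary dividend relative to a periodic one. Their Theorem 7.1 states that a periodic barrier combined with a reflecting barrier is optimal if $r/(q+r)<\beta<1$. For other values of $\beta$, one of the two barriers suffices.

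Fixed costs have been treated in the dual model for one kind of payment at a time, by Bayraktar et al.\ \cite{BKY} for extraordinary dividends and by Avanzi et al.\ \cite{ALW1} for periodic ones. The closest work on the hybrid problem is Avanzi et al.\ \cite{ALW2}, which solves it for Brownian motion with drift when $\beta\le1$ and only extraordinary dividends bear a fixed cost. Remark 2.3 there leaves open the effect of a fixed cost on periodic dividends, and anticipates that the periodic barrier splits into a trigger and a target. The recent results of \cite{MNP,Noba} cover more general processes, but concern models with capital injections.

In this paper, the surplus is any spectrally positive L\'evy process with finite mean and non-monotone paths. Each kind of dividend has a \emph{menu of tariffs}: under tariff $j$, a payment $l>0$ is worth $\beta_jl-k_j$ to the shareholders, and the best tariff on the menu is applied. The cost of a payment is thus a concave function of its size. No relation between the two menus is assumed.

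Our main result (Theorem \ref{thm_main}) is that, for finite menus, a \emph{hybrid band strategy} is optimal. Each tariff $j$ has one interval $[b_j,d_j]$, which may be empty or unbounded, and one target $a_j$. Whenever the tariff is available and the surplus lies in this interval, the surplus is lowered to $a_j$. The strategies of \cite{PY} and \cite{ALW2} are special cases. We proceed as follows.
\begin{enumerate}
\item We first prove, for finite or infinite menus, that the value function is concave up to some level and convex beyond it (Theorem \ref{thm_shape}). The reason is that neither an optimal payment nor the wait for a downward passage can increase a suitable measure of concavity.
\item For finite menus, we read off the bands and targets from this shape and verify optimality. No system of smooth fit equations has to be solved at this stage.
\item We then specialize to one tariff on each menu, which is the question raised in \cite{ALW2}. We classify the bands (Proposition \ref{prop_regimes}), and write the value function in terms of scale functions and finitely many constants that satisfy fit conditions (Theorem \ref{thm_formula}). When $r/(q+r)<\beta<1$, these conditions are also sufficient (Theorem \ref{thm_converse}). For other $\beta$ we prove only their necessity.
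\end{enumerate}

The splitting anticipated in \cite{ALW2} is confirmed for $\beta<1$. Two further effects appear (Proposition \ref{prop_new}). If $\beta<r/(q+r)$ and the periodic fixed cost is large, extraordinary dividends are paid on a nonempty \emph{bounded} band, whatever the mean. In \cite{ALW2} this happens only for a negative drift, and in \cite{PY} it never happens. If $\beta>1$ and the paths have unbounded variation, there are fixed costs for which periodic dividends are paid at moderate surplus levels but withheld at higher ones, as the company waits for an extraordinary payment.

Several of our tools have precedents. Replacing unrestricted interventions by Poissonian ones is a form of the penalty method \cite{BL}; see \cite{DW} for optimal stopping. Hobson \cite{H1,H2} obtained convexity of option prices and of Poisson stopping values by comparing paths from three starting points. Policies with one target for each affine piece of a concave cost go back to Porteus \cite{Porteus} in inventory theory. Dividend bands for spectrally negative processes are studied in \cite{APP}. To our knowledge, the estimates in Lemmas \ref{lem_payment} and \ref{lem_shape}, on which everything else rests, are new.

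Section \ref{sec_problem} states the problem and Section \ref{sec_band} describes the strategies. Section \ref{sec_ver} gives a verification lemma for Lipschitz functions. The shape of the value function is found in Section \ref{sec_shape}, the bands are selected in Section \ref{sec_select}, and their optimality is proved in Section \ref{sec_opt}. Section \ref{sec_affine} treats affine costs, with two technical proofs left to the appendix. We write $x^\pm:=(\pm x)\vee0$, $\Delta\zeta(t):=\zeta(t)-\zeta(t-)$, and $\varphi'_+$ for the right derivative of $\varphi$.

\section{Problem formulation}\label{sec_problem}

\subsection{Spectrally positive L\'evy processes}
Let $X$ be a L\'evy process with no negative jumps and non-monotone paths. Its law when $X(0)=x$ is $\p_x$, and $\p:=\p_0$. Its Laplace exponent is
\[
\psi(\xi):=\log\E\big[\ee^{-\xi X(1)}\big]=\gamma\xi+\frac{\sigma^2}2\xi^2+\int_{(0,\infty)}\big(\ee^{-\xi z}-1+\xi z1_{\{z<1\}}\big)\Pi(\diff z),\quad\xi\ge0,
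\]
and its generator is
\[
\cL\varphi(x)=-\gamma\varphi'(x)+\frac{\sigma^2}2\varphi''(x)+\int_{(0,\infty)}\big[\varphi(x+z)-\varphi(x)-\varphi'(x)z1_{\{z<1\}}\big]\Pi(\diff z).
\]
We assume throughout that $\mu:=\E[X(1)]$ is finite. The running supremum and infimum are denoted by $\overline X$ and $\underline X$; note that $\E[\overline X(t)]$ grows at most linearly. Let $\tau_z:=\inf\{t\ge0:X(t)\le z\}$.

For $\lambda>0$, let $\Phi(\lambda)$ be the positive root of $\psi=\lambda$. The scale function $W^{(\lambda)}$ vanishes on $(-\infty,0)$. On $[0,\infty)$ it is the increasing, locally absolutely continuous function with Laplace transform $1/(\psi(\xi)-\lambda)$, $\xi>\Phi(\lambda)$. We have $W^{(\lambda)}(0)=0$ exactly when $X$ has unbounded variation.

We use the following facts from \cite[Chapters 6 and 8]{K}. First,
\begin{equation}\label{passage}
\E_x[\ee^{-\lambda\tau_z}]=\ee^{-\Phi(\lambda)(x-z)},\quad x\ge z.
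\end{equation}
Second, let $\mathbf e_\lambda$ be an independent exponential time of rate $\lambda$. Under $\p$, the variable $-\underline X(\mathbf e_\lambda)$ is exponential with rate $\Phi(\lambda)$. It is independent of the integrable variable $S_\lambda:=X(\mathbf e_\lambda)-\underline X(\mathbf e_\lambda)$, whose law is
\begin{equation}\label{lawS}
\p(S_\lambda\in\diff z)=\frac\lambda{\Phi(\lambda)}W^{(\lambda)}(\diff z)-\lambda W^{(\lambda)}(z)\diff z,\quad z\ge0.
\end{equation}
Consequently, for measurable $F$ of at most linear growth,
\begin{equation}\label{resolvent}
R_\lambda F(x):=\E_x\int_0^{\tau_0}\ee^{-\lambda t}F(X(t))\diff t=\frac{\Phi(\lambda)}\lambda\int_0^x\ee^{-\Phi(\lambda)(x-y)}\E[F(y+S_\lambda)]\diff y.
\end{equation}
Finally, $\overline X(t)-X(t)$ has the law of $-\underline X(t)$ under $\p$, so $X$ spends zero Lebesgue time at its running supremum.

\subsection{Problem}
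Let $\cJ_p$ and $\cJ_c$ be disjoint nonempty sets, the periodic and extraordinary \emph{menus}. Each \emph{tariff} $j\in\cJ_p\cup\cJ_c$ has parameters $\beta_j>0$ and $k_j\ge0$, and $\bar\beta:=\sup_j\beta_j<\infty$. For $i\in\{p,c\}$, the net value of a payment of size $l$ is
\[
g_i(0):=0,\qquad g_i(l):=\sup_{j\in\cJ_i}(\beta_jl-k_j),\quad l>0.
\]
Since $g_i(0)\ge g_i(0+)$, the function $g_i$ is convex and upper semicontinuous on the closed half-line $[0,\infty)$. Moreover, $g_i(l')-g_i(l)\le\bar\beta(l'-l)$ for $0\le l\le l'$. In a finite menu we discard redundant tariffs so that the $\beta_j$ are distinct.

Let $N^r$ be a Poisson process of rate $r>0$ independent of $X$. We use the usual augmentation of the filtration generated by $(X,N^r)$. A strategy $\pi=(\nu,L_c)$ consists of a nonnegative predictable process $\nu$ and a nondecreasing right-continuous adapted process $L_c$ with $L_c(0-)=0$. The controlled surplus and the ruin time are
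\[
U(t):=X(t)-\int_{[0,t]}\nu(s)\diff N^r(s)-L_c(t),\qquad\eta:=\inf\{t\ge0:U(t)\le0\},
\]
with $U(0-):=X(0)$. Because $X$ goes below its starting point immediately, $\eta$ agrees with the ruin time in \cite{PY}. Let $L_c^{\circ}$ be the continuous part of $L_c$. If $g_c(0+)=0$, it is valued at the marginal rate $\beta_0:=\lim_{l\downarrow0}g_c(l)/l$. If $g_c(0+)<0$, we require $L_c^\circ=0$ and omit all terms involving it. The strategy is \emph{admissible} if, in addition, $\nu(t)\le U(t-)$ and $U(t)\ge0$ for $t\le\eta$.

Fix $q>0$. For a stopping time $\tau\le\eta$, let
\[
J_\pi(x;\tau):=\E_x\Big[\int_{[0,\tau]}\ee^{-qt}\big(g_p(\nu(t))\diff N^r(t)+\beta_0\diff L_c^\circ(t)\big)+\sum_{0\le t\le\tau}\ee^{-qt}g_c(\Delta L_c(t))\Big].
\]
The total paid by time $t\wedge\eta$ is at most $\overline X(t)$, so the positive contributions are integrable and $J_\pi\in[-\infty,\infty)$. The expected NPV is $v_\pi(x):=J_\pi(x;\eta)$. We seek the value function
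\[
v(x):=\sup_{\pi\text{ admissible}}v_\pi(x),\quad x\ge0,
\]
and a strategy attaining it. The problem of \cite{PY} corresponds to $g_p(l)=l$, $g_c(l)=\beta l$ and $\mu>0$.

\section{Hybrid band strategies}\label{sec_band}

Suppose that the menus are finite. Give each tariff $j$ a \emph{band} $B_j$, which is either empty or of the form $[b_j,d_j]\cap\R$ with $0\le b_j<d_j\le\infty$. In the latter case, give it also a \emph{target} $a_j\in[0,b_j]$. An extraordinary band with $a_j=b_j$ is called \emph{reflecting}. We require the following.
\begin{enumerate}
\item[(B1)] For $j\in\cJ_c$, the band $B_j$ contains no target other than possibly $a_j$.
\item[(B2)] At most one band is reflecting. If $B_j$ is reflecting, all other extraordinary bands lie in $[d_j,\infty)$.
\end{enumerate}
The \emph{hybrid band strategy} follows two rules until ruin.
\begin{enumerate}
\item[(P)] If $t$ is an arrival time of $N^r$ and $U(t-)\in B_j$ with $j\in\cJ_p$, pay the periodic dividend $U(t-)-a_j$.
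\item[(E)] As soon as the surplus lies in $B_j$ with $j\in\cJ_c$, lower it to $a_j$ by an extraordinary dividend.
\end{enumerate}
If several bands of a menu contain the surplus, a fixed ordering decides between them.

The controlled process is built in stages, after applying (E) at time zero. By (B1), each stage starts outside the extraordinary bands or at the left end of the reflecting band. If there is a reflecting band $[b,d]$ and the stage starts in $[0,b]$, the surplus moves as $X$ reflected from above at $b$, until a jump of $X$ takes it to $[d,\infty)$. Otherwise it moves as $X$ until it enters an extraordinary band. A stage also ends at an arrival of $N^r$. At the end of each stage the relevant rule is applied.

Every stage completed before ruin ends with a Poisson arrival, a jump of $X$ of size at least $d-b$, or a payment bounded below by a positive constant. Hence the stages do not accumulate, and the strategy is admissible. For Lebesgue-a.e.\ $t<\eta$, the surplus is outside the extraordinary bands, because the reflected process spends zero time at $b$.

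With one tariff on each menu, $a_j=b_j$ and $d_j=\infty$, this is the hybrid barrier strategy of \cite{PY}.

\section{Sufficient conditions for optimality}\label{sec_ver}

For $\varphi:[0,\infty)\to\R$ and $i\in\{p,c\}$, let
\[
M_i\varphi(x):=\sup_{0\le y\le x}\{\varphi(y)+g_i(x-y)\}\ge\varphi(x).
\]
The supremum is attained if $\varphi$ is continuous. If $\varphi$ is nondecreasing, so is $M_i\varphi$. If $\varphi$ is $K$-Lipschitz on $[0,x]$, then $M_i\varphi$ is $(K\vee\bar\beta)$-Lipschitz there. To see these facts, keep the payment fixed when the argument increases, and reduce first $y$ and then the payment when it decreases.

The value function need not be smooth, so we use $\cL$ in a weak sense. For $\rho\in C_c^\infty(0,\infty)$, put $\varphi^\rho(x):=\int\varphi(x+y)\rho(y)\diff y$. If $\varphi$ is Lipschitz, then $\varphi^\rho$ is smooth on a neighborhood of $[0,\infty)$ and has bounded derivatives. We let $\cL\varphi$ be the distribution $\rho\mapsto\cL\varphi^\rho(0)$ on $(0,\infty)$. By translation, $\cL\varphi=F$ means that $\cL\varphi^\rho=F^\rho$ on $[0,\infty)$ for every $\rho$. An \emph{$\varepsilon$-mollifier} is a probability density in $C_c^\infty(0,\varepsilon)$.

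\begin{lemma}[Verification lemma]\label{lem_ver}
Let $\varphi$ be Lipschitz on $[0,\infty)$ with $\varphi(0)=0$. Suppose that, for a measurable function $f$ and a constant $K$,
\begin{equation}\label{HJB}
M_c\varphi=\varphi,\qquad(q-\cL)\varphi=r(M_p\varphi-\varphi)+f,\qquad0\le f(x)\le K(x+1/x).
\end{equation}
Then $\varphi\ge v$. Suppose also that, from every starting point, an admissible strategy $\pi$ satisfies the following almost surely until ruin:
\begin{enumerate}
\item[(a)] for a.e.\ $t$, the function $f$ vanishes a.e.\ on a neighborhood of $U(t)$;
\item[(b)] $M_p\varphi(U(t-))=\varphi(U(t-)-\nu(t))+g_p(\nu(t))$;
\item[(c)] $\varphi(U(t)+\Delta L_c(t))=\varphi(U(t))+g_c(\Delta L_c(t))$;
\item[(d)] for $\diff L_c^\circ$-a.e.\ $t$, the function $\varphi$ has slope $\beta_0$ on a right neighborhood of $U(t)$.
\end{enumerate}
Then $\varphi=v_\pi=v$.
\end{lemma}

\begin{proof}
Take an admissible $\pi$ with $v_\pi(x)>-\infty$; this finiteness is automatic under (b) and (c). Let $\rho$ be an $\varepsilon$-mollifier and $\tau\le\eta$ a bounded stopping time. Apply It\^o's formula to $\ee^{-qt}\varphi^\rho(U(t))$, noting that $X$ and $N^r$ never jump together. The local martingales are martingales, since $(\varphi^\rho)'$ is bounded, $\mu$ is finite and $\nu\le\overline X$. Using \eqref{HJB}, we obtain
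\begin{equation}\label{ito}
\varphi^\rho(x)=J_\pi(x;\tau)+\E_x[\ee^{-q\tau}\varphi^\rho(U(\tau))]+I_1+I_2+I_3,
\end{equation}
where
\begin{align*}
I_1&:=\E_x\int_0^\tau\ee^{-qs}f^\rho(U(s))\diff s,\\
I_2&:=r\,\E_x\int_0^\tau\ee^{-qs}\big[(M_p\varphi)^\rho(U(s-))-\varphi^\rho(U(s-)-\nu(s))-g_p(\nu(s))\big]\diff s,\\
I_3&:=\E_x\int_0^\tau\ee^{-qs}\big[(\varphi^\rho)'(U(s))-\beta_0\big]\diff L_c^\circ(s)\\
&\qquad+\E_x\sum_{0\le s\le\tau}\ee^{-qs}\big[\varphi^\rho(U(s)+\Delta L_c(s))-\varphi^\rho(U(s))-g_c(\Delta L_c(s))\big].
\end{align*}
Clearly $I_1,I_2\ge0$. Also $I_3\ge0$, because $M_c\varphi=\varphi$ gives $\varphi^\rho(y+l)-\varphi^\rho(y)\ge g_c(l)$ for $y,l\ge0$. Take $\tau=t\wedge\eta$, let $\varepsilon\downarrow0$, and then let $t\to\infty$. As $\varphi(U(\eta))=0$ and $\ee^{-qt}\E_x[\overline X(t)]\to0$, we get $\varphi(x)\ge v_\pi(x)$.

Now assume (a)--(d). Let $\eta_\delta:=\inf\{s\ge0:U(s)\le\delta\}$ for $\delta>0$, take $\tau=t\wedge\eta_\delta$, and let $\varepsilon\downarrow0$. Before $\tau$ we have $f^\rho(U)\le K(\overline X+\varepsilon+1/\delta)$, so $I_1\to0$ by (a). By (b), $I_2=O(\varepsilon)$. By (c) and (d), both brackets in $I_3$ tend to zero. They are bounded by a constant and by a constant times $\Delta L_c(s)$, respectively, so $I_3\to0$. Thus
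\[
\varphi(x)=J_\pi(x;t\wedge\eta_\delta)+\E_x\big[\ee^{-q(t\wedge\eta_\delta)}\varphi(U(t\wedge\eta_\delta))\big],
\]
and the last term vanishes as $\delta\downarrow0$ and $t\to\infty$.

Let $\eta':=\lim_{\delta\downarrow0}\eta_\delta\le\eta$, and suppose $\eta'<\infty$. If $\eta_\delta=\eta'$ for small $\delta$, then $\eta_\delta=\eta$ for these $\delta$. Otherwise $U(\eta'-)=0$, and $\Delta X(\eta')=0$ a.s.\ by quasi-left-continuity. Then $\eta'=\eta$ and nothing is paid at $\eta$. In all cases, monotone convergence of the positive and negative contributions gives $J_\pi(x;t\wedge\eta_\delta)\to v_\pi(x)$. Hence $\varphi=v_\pi\le v$.
\end{proof}

\section{The shape of the value function}\label{sec_shape}

In this section the menus may be infinite. A continuous function on $[0,\infty)$ is called \emph{concave--convex} if, for some $m\in[0,\infty]$, it is concave on $[0,m)$ and convex on $[m,\infty)$. This property passes to locally uniform limits, as one sees by taking a convergent subsequence of the points $m$.

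\subsection{The effect of an optimal payment}
For continuous $\varphi$ and $h>0$, we measure the concavity of $\varphi$ to the right of $x$ by
\[
D_h\varphi(x):=\max_{0\le w\le h}\{2\varphi(x+w)-\varphi(x)-\varphi(x+2w)\}\ge0.
\]

\begin{lemma}\label{lem_payment}
For continuous $\varphi$ and $i\in\{p,c\}$, we have $D_hM_i\varphi\le D_h\varphi$.
\end{lemma}

\begin{proof}
Fix $x\ge0$ and $w\in[0,h]$. Write $M_i\varphi(x+w)=\varphi(y)+g_i(l)$ with $y,l\ge0$ and $y+l=x+w$.

If $y\le x$, the level $y$ can also be reached from $x$ and from $x+2w$. By the convexity of $g_i$,
\[
M_i\varphi(x)+M_i\varphi(x+2w)\ge2\varphi(y)+g_i(l-w)+g_i(l+w)\ge2M_i\varphi(x+w).
\]

If $y>x$, let $w':=y-x\in(0,w]$. Pay nothing at $x$, and pay $2l$ at $x+2w$, which leads to $x+2w'$. Since $g_i(2l)\ge2g_i(l)$,
\[
2M_i\varphi(x+w)-M_i\varphi(x)-M_i\varphi(x+2w)\le2\varphi(x+w')-\varphi(x)-\varphi(x+2w')\le D_h\varphi(x).\qedhere
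\]
\end{proof}

\subsection{Poissonian approximation}
We now restrict extraordinary dividends to the arrival times of a further independent Poisson process $N'$ of rate $n\ge1$. Let $T_1<T_2<\cdots$ be the arrival times of $N^r+N'$, and set
\[
\lambda:=q+r+n,\qquad\Lambda:=\bar\beta\big(1+\mu^+\Phi(q)/q\big).
\]

\begin{lemma}\label{lem_vn}
There is a nondecreasing function $v_n\in C^1[0,\infty)$, with locally Lipschitz derivative, such that $0\le v_n(x)\le\min\{\Lambda x,v(x)\}$ and
\begin{equation}\label{fixed}
v_n=R_\lambda F_n,\qquad F_n:=rM_pv_n+nM_cv_n.
\end{equation}
\end{lemma}

\begin{proof}
Let $V(x):=\bar\beta\big(x+\mu^+(1-\ee^{-\Phi(q)x})/q\big)\le\Lambda x$. We have $M_iV=V$ because $V'\ge\bar\beta$. Also $(q-\cL)V(x)=\bar\beta(qx+\mu^-)\ge0$, so Dynkin's formula gives $V=R_\lambda(\lambda-\cL)V\ge R_\lambda(rM_pV+nM_cV)$.

The map $\varphi\mapsto R_\lambda(rM_p\varphi+nM_c\varphi)$ is monotone, commutes with increasing limits, and preserves the class of nonnegative nondecreasing functions. Its iterates from $0$ therefore increase to a nondecreasing solution $v_n\le V$ of \eqref{fixed}.

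By \eqref{resolvent}, $v_n$ is locally absolutely continuous, and a.e.
\begin{equation}\label{vn_der}
v_n'(x)=\Phi(\lambda)\big(\lambda^{-1}\E[F_n(x+S_\lambda)]-v_n(x)\big).
\end{equation}
Thus $v_n$, and hence $F_n$, has a Lipschitz constant of order $1+x$ on $[0,x]$. As $S_\lambda$ is integrable, the right side of \eqref{vn_der} is locally Lipschitz.

Finally, at each arrival of $N^r$ (resp.\ $N'$), make the smallest payment that attains $M_pv_n$ (resp.\ $M_cv_n$). This is a Borel function of the surplus. Its net value is nonnegative because $v_n$ is nondecreasing. Iterating \eqref{fixed} shows that $v_n(x)$ equals the expected NPV of the payments up to $T_k\wedge\eta$ plus $\E_x[\ee^{-qT_k}v_n(U(T_k));T_k<\eta]$. The last term tends to zero, so $v_n(x)$ is the expected NPV of all the payments. For almost every path of $N'$ this strategy is admissible, and so $v_n\le v$.
\end{proof}

By \eqref{fixed} and the strong Markov property, for $y\ge0$ and any stopping time $\tau\le\tau_0$,
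\begin{equation}\label{markov}
v_n(x+y)=\E_x\Big[\int_0^\tau\ee^{-\lambda t}F_n(X(t)+y)\diff t+\ee^{-\lambda\tau}v_n(X(\tau)+y)1_{\{\tau<\infty\}}\Big].
\end{equation}

\begin{lemma}\label{lem_shape}
For $h>0$ and $0\le z\le x$,
\begin{equation}\label{decay}
D_hv_n(x)\le\ee^{-\Phi(q)(x-z)}D_hv_n(z).
\end{equation}
Consequently, $v_n$ is concave--convex, $0\le v_n'\le\Lambda$, and $v_n''(x)\ge-\Lambda/x$ for a.e.\ $x>0$.
\end{lemma}

\begin{proof}
Write $D:=D_hv_n$. Lemma \ref{lem_payment} gives $D_hF_n\le(r+n)D$. Apply \eqref{markov} with $y=0,w,2w$ and the same stopping time $\tau=\tau_z$. Since $X$ has no negative jumps, $X(\tau_z)=z$. Taking the second difference and maximizing over $w\in[0,h]$, we find
\[
D(x)\le\E_x\Big[(r+n)\int_0^{\tau_z}\ee^{-\lambda t}D(X(t))\diff t+\ee^{-\lambda\tau_z}D(z)\Big]=\E_x\big[\ee^{-q(T_1\wedge\tau_z)}D(X(T_1\wedge\tau_z))\big].
\]
By iteration, $T_1$ may be replaced by $T_k$. The function $D$ grows at most linearly, so letting $k\to\infty$ and using \eqref{passage} gives \eqref{decay}.

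Let $E\subset(0,\infty)$ be the set, of full measure, on which $v_n'$ is differentiable. For $x\in E$, Taylor's formula gives $h^{-2}D_hv_n(x)\to v_n''(x)^-$ as $h\downarrow0$. By \eqref{decay}, $(v_n'')^-$ is nonincreasing on $E$. As $v_n'$ is locally Lipschitz, $v_n$ is concave--convex, with $m=m_n:=\inf\{x\in E:v_n''(x)\ge0\}$.

On $[0,m_n)$ we have $v_n'\le v_n'(0)\le\Lambda$, and on $[m_n,\infty)$ we have $v_n'\le\lim_{y\to\infty}v_n(y)/y\le\Lambda$. Lastly, for $x\in E$,
\[
x\,v_n''(x)^-\le\int_0^xv_n''(y)^-\diff y=v_n'(0)-v_n'(x\wedge m_n)\le\Lambda.\qedhere
\]
\end{proof}

\subsection{Convergence results}
Let $f_n:=n(M_cv_n-v_n)\ge0$.

\begin{theorem}\label{thm_shape}
The functions $v_n$ converge to $v$ locally uniformly. The value function is nondecreasing, $\Lambda$-Lipschitz and concave--convex, and $v(x)+\Lambda x\log x$ is convex. Moreover, $f_n(x)\le K(x+1/x)$ for a constant $K$ independent of $n$, and $v$ satisfies \eqref{HJB} with $f$ a weak limit of a subsequence of $(f_n)$.
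\end{theorem}

\begin{proof}
Integrate \eqref{markov}, with $\tau=t\wedge\tau_0$, against $\rho(y)\diff y$. Comparing with Dynkin's formula for $v_n^\rho$ and letting $t\downarrow0$, we get $(\lambda-\cL)v_n^\rho=F_n^\rho$. That is,
\begin{equation}\label{eq_n}
(q-\cL)v_n=r(M_pv_n-v_n)+f_n.
\end{equation}
Let $\rho$ be an $\varepsilon$-mollifier. Since $v_n^\rho$ is nondecreasing, jumps of size at least one contribute a nonnegative amount to $\cL v_n^\rho$. Lemma \ref{lem_shape} therefore gives
\[
f_n^\rho(x)\le(q-\cL)v_n^\rho(x)\le q\Lambda(x+\varepsilon)+|\gamma|\Lambda+\frac\Lambda{2x}\Big(\sigma^2+\int_{(0,1)}z^2\Pi(\diff z)\Big),\quad x>0.
\]
Letting $\varepsilon\downarrow0$ proves the bound on $f_n$.

Every subsequence thus has a further subsequence along which $v_n$ converges locally uniformly to some $\varphi$, and $f_n/(x+1/x)$ converges weak-$*$ in $L^\infty$ to some $f/(x+1/x)$. Then $M_iv_n\to M_i\varphi$ locally uniformly, and $M_c\varphi-\varphi=\lim f_n/n=0$. For fixed $\rho$, we have $\cL v_n^\rho\to\cL\varphi^\rho$ by dominated convergence. Passing to the limit in \eqref{eq_n} shows that $\varphi$ satisfies \eqref{HJB}. Now $\varphi\ge v$ by Lemma \ref{lem_ver}, and $\varphi\le v$ by Lemma \ref{lem_vn}. The remaining properties are inherited from $v_n$.
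\end{proof}

\section{The selection of the targets and bands}\label{sec_select}

From now on the menus are finite. By Theorem \ref{thm_shape}, $v'_+$ is right-continuous, and every set $\{v'_+\le s\}$ is an interval. For $j\in\cJ_i$, define
\begin{equation}\label{select}
\begin{gathered}
a_j:=\inf\{x\ge0:v'_+(x)\le\beta_j\},\qquad\ell_j(x):=v(a_j)+\beta_j(x-a_j)-k_j,\\
A_j:=\{x\ge a_j:\ell_j(x)=M_iv(x)\},
\end{gathered}
\end{equation}
with $A_j:=\varnothing$ if $a_j=\infty$. Note that $\ell_j\le M_iv$ on $[a_j,\infty)$.

\begin{lemma}\label{lem_interval}
Let $j\in\cJ_i$.
\begin{enumerate}
\item If $0\le y<x$ and $v(y)+\beta_j(x-y)-k_j\ge v(x)$, then $x>a_j$ and $v(y)+\beta_j(x-y)-k_j\le\ell_j(x)$. In particular, if a positive payment under tariff $j$ attains $M_iv(x)$, then $x\in A_j$.
\item The set $A_j$ is a closed interval, possibly empty or a single point.
\end{enumerate}
\end{lemma}

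\begin{proof}
Let $u(x):=v(x)-\beta_jx$. There is $\bar a\in[a_j,\infty]$ such that $u$ is strictly increasing up to $a_j$, nonincreasing between $a_j$ and $\bar a$, and strictly increasing after $\bar a$.

(1) The hypothesis gives $u(y)\ge u(x)$. This forces $x>a_j$ and $y<\bar a$, whence $u(y)\le u(a_j)$.

(2) The set is closed by continuity. Let $x_1<x<x_2$ with $x_1,x_2\in A_j$. Then $v\le\ell_j$ at $x_1$ and $x_2$, and so on $[x_1,x_2]$, by the shape of $u$. Suppose that $M_iv(x)>\ell_j(x)$. Then $M_iv(x)>v(x)$, and (1) gives $x\in A_{j'}$ for some $j'\in\cJ_i$. We have $\ell_{j'}(x)>\ell_j(x)$ and $\ell_{j'}(x_2)\le\ell_j(x_2)$, so $\ell_{j'}>\ell_j$ on $[0,x]$. Since $\ell_j(x_1)=M_iv(x_1)$, it follows that $x_1<a_{j'}\le x$. But then
\[
v(a_{j'})\le\ell_j(a_{j'})<\ell_{j'}(a_{j'})\le v(a_{j'}),
\]
a contradiction.
\end{proof}

Let $B_j:=A_j$ if $A_j$ has nonempty interior, and $B_j:=\varnothing$ otherwise. For $j\in\cJ_c$, the identity $M_cv=v$ gives
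\begin{equation}\label{contact}
v\ge\ell_j\ \text{ on }[a_j,\infty),\qquad v=\ell_j\ \text{ on }B_j.
\end{equation}
In particular, a nonempty extraordinary band is reflecting if and only if $k_j=0$.

\begin{lemma}\label{lem_compatible}
The bands $B_j$ and targets $a_j$ satisfy {\rm(B1)} and {\rm(B2)}. On a reflecting band, $v$ has slope $\beta_0$.
\end{lemma}

\begin{proof}
Suppose that $j\in\cJ_c$ and $a_{j'}\in B_j$ with $a_{j'}>a_j$. By \eqref{contact}, $\beta_j\le v'_+(a_{j'})\le\beta_{j'}$. The definition of the targets then gives $a_{j'}\le a_j$, a contradiction. This proves (B1).

Let $B_j$ be reflecting. Then $k_j=0$, so $\beta_j\le\beta_0$. On the other hand, $M_cv=v$ gives $v'_+\ge\beta_0$, and $v$ has slope $\beta_j$ on $B_j$. Hence $\beta_j=\beta_0$, which determines $j$. Any other nonempty extraordinary band $B_{j'}$ has $\beta_{j'}>\beta_j$, so $a_{j'}\le a_j$. Then $v'_+\le\beta_{j'}$ on $[a_{j'},d_j)$, with strict inequality on $[b_j,d_j)$. The nonnegative function $v-\ell_{j'}$ therefore has no zero in $[a_{j'},d_j)$. This proves (B2).
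\end{proof}

\section{Optimality of the hybrid band strategies}\label{sec_opt}

Let $\pi^*$ be the hybrid band strategy selected in Section \ref{sec_select}, and let $f$ be as in Theorem \ref{thm_shape}.

\begin{lemma}\label{lem_support}
We have $f=0$ a.e.\ outside the closed set $\bigcup_{j\in\cJ_c}B_j$.
\end{lemma}

\begin{proof}
Let $x>0$ be a point of differentiability of $v$ such that $f_n(x)>0$ for infinitely many $n$. We show that $x\in A_j$ for some $j\in\cJ_c$. Along a subsequence, there are a fixed $j\in\cJ_c$ and points $y_n<x$ with $y_n\to y$ and
\[
v_n(x)<v_n(y_n)+\beta_j(x-y_n)-k_j.
\]
If $y<x$, then the payment $x-y$ under tariff $j$ attains $M_cv(x)=v(x)$. Hence $x\in A_j$ by Lemma \ref{lem_interval}.

If $y=x$, then $k_j=0$, and $v_n'(x_n)<\beta_j$ for some $x_n\in(y_n,x)$. The convex functions $v_n(z)+\Lambda z\log z$ converge to a limit that is differentiable at $x$, so $v_n'(x_n)\to v'(x)$. Thus $v'(x)\le\beta_j$, which gives $x\ge a_j$ and $v'_+\le\beta_j$ on $[a_j,x]$. Therefore $v(x)\le\ell_j(x)$, and again $x\in A_j$.

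Each $A_j\setminus B_j$ has at most one point. So, for a.e.\ $x$ outside the extraordinary bands, $f_n(x)=0$ for all large $n$. Dominated convergence finishes the proof.
\end{proof}

\begin{theorem}\label{thm_main}
Let $X$ be a spectrally positive L\'evy process with finite mean and non-monotone paths, let $q,r>0$, and let both menus be finite. Then the hybrid band strategy $\pi^*$ is optimal: $v_{\pi^*}(x)=v(x)$ for every $x\ge0$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm_shape}, it suffices to check (a)--(d) of Lemma \ref{lem_ver} with $\varphi=v$. Condition (a) follows from Lemma \ref{lem_support}, since the surplus spends zero time in the extraordinary bands.

If $j\in\cJ_i$ and $x\in B_j$, then
\[
M_iv(x)=\ell_j(x)\le v(a_j)+g_i(x-a_j)\le M_iv(x).
\]
This gives (c), and also (b) on the periodic bands. By Lemma \ref{lem_interval}, the relatively open set $\{M_pv>v\}$ is covered by the periodic bands up to finitely many points. As their union is closed, it is covered entirely. Hence (b) holds with $\nu=0$ elsewhere.

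Finally, $L_c^\circ$ grows only at the left end of the reflecting band, so (d) follows from Lemma \ref{lem_compatible}.
\end{proof}

\section{The case of affine costs}\label{sec_affine}

In this section each menu has one tariff, labeled $p$ or $c$, with $\beta_p=1$, $\beta_c=\beta>0$ and $k_p,k_c\ge0$. We write $P:=B_p$, $C:=B_c$ and $\theta:=r/(q+r)$. Here $A_j=\{x\ge a_j:v(x)\le\ell_j(x)\}$, and a nonempty band has $a_j=b_j$ if and only if $k_j=0$. The equation for $v$ becomes
\begin{equation}\label{eq_affine}
(q-\cL)v=r(\ell_p-v)1_P+f,
\end{equation}
where $(\ell_p-v)1_P=M_pv-v$ is continuous, $f\ge0$, and $f=0$ outside $C$.

\subsection{The form of the bands}

\begin{proposition}\label{prop_regimes}
We have $\lim_{x\to\infty}v'_+(x)=\beta\vee\theta$, and the bands are as follows.
\begin{center}
\begin{tabular}{c|c|c}
 & periodic band $P$ & extraordinary band $C$\\ \hline
$\beta<\theta$ & half-line & bounded or empty\\
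$\beta=\theta$ & half-line & half-line or empty\\
$\theta<\beta<1$ & half-line & half-line\\
$\beta=1$ & half-line or empty & half-line\\
$\beta>1$ & bounded or empty & half-line
\end{tabular}
\end{center}
\end{proposition}

\begin{proof}
The limit $s$ exists by Theorem \ref{thm_shape}, and $s\ge\beta$ because $M_cv=v$. As $x\to\infty$, we have $M_pv(x)/x\to s\vee1$, while $\cL v^\rho$ stays bounded for a mollifier $\rho$. By \eqref{HJB},
\[
f^\rho(x)/x\to qs-r(1-s)^+.
\]
Hence $s\ge\theta$, with equality if $C$ is bounded or empty. If $C$ is unbounded, then $s=\beta$. So $s=\beta\vee\theta$.

Now $A_j$ is a half-line if $\beta_j>s$, and is bounded or empty if $\beta_j<s$. If $\beta_j=s$, then $v'_+\le s$ on $[a_j,\infty)$ by the shape of $v$. In this case $v-\ell_j$ is nonincreasing there, so $A_j$ is a half-line or empty.
\end{proof}

Note that no periodic dividend is actually paid if $P\subset C$. The next lemma is proved in Appendix \ref{app}.

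\begin{lemma}\label{lem_smooth}
The function $v'-W^{(q)}(0)f$ agrees a.e.\ with a continuous function on $(0,\infty)$. In particular, $v\in C^1(0,\infty)$ if $X$ has unbounded variation.
\end{lemma}

Both bounded cases in the table do occur, for either sign of $\mu$.

\begin{proposition}\label{prop_new}
\begin{enumerate}
\item Let $\beta<\theta$ and $k_c\ge0$. For all sufficiently large $k_p$, the band $C$ is nonempty and bounded, and periodic dividends alone do not attain $v$.
\item Let $\beta>1$ and let $X$ have unbounded variation. For every sufficiently large $k_c$, there is a nonempty open interval of values of $k_p$ for which $P\ne\varnothing$ and $d_p<b_c$. For these values, $v(x-l)+l-k_p<v(x)$ whenever $d_p<x<b_c$ and $0<l\le x$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) At $x=1+k_c/\beta$ we have $v(x)\ge\beta$. Periodic dividends alone earn at most
\[
r\int_0^\infty\ee^{-qt}\E_x[(X(t)-k_p)^+]\diff t,
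\]
which tends to zero as $k_p\to\infty$. Now apply Theorem \ref{thm_main} and Proposition \ref{prop_regimes}.

(2) Let $\bar v$ be the value function for $k_p=k_c>0$. In this case $M_c\bar v=\bar v$ and $\beta>1$ give $M_p\bar v=\bar v$ and $P=\varnothing$. So $\bar v$ is the best value attainable without periodic dividends. As $l\mapsto(\beta l-k_c)^+$ is superadditive,
\[
\bar v(1)\le q\int_0^\infty\ee^{-qt}\E_1[(\beta\overline X(t)-k_c)^+]\diff t<1
\]
for large $k_c$. Fix such a $k_c$, and put $\delta(y,x):=x-y-\bar v(x)+\bar v(y)$ for $0\le y\le x$. Since $\bar v'(x)\to\beta>1$, the set $\{\delta\ge\varepsilon\}$ is compact for each $\varepsilon>0$. Thus $k^*:=\max\delta$ exists, and $k^*\ge\delta(0,1)>0$.

For $k_p=k^*$ we still have $M_p\bar v=\bar v$, so $v=\bar v$ by Lemma \ref{lem_ver}. Lowering $k_p$ adds at most $k^*-k_p$ to the net payment at each arrival of $N^r$. Hence
\[
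0\le v-\bar v\le r(k^*-k_p)/q,\quad0\le k_p<k^*.
\]
For these $k_p$ the band $P$ is nonempty. Otherwise $v=\bar v$ and $M_p\bar v=\bar v$, contrary to $k_p<k^*$.

Suppose that $P\cap C$ contains a point $x$ for each $k_p$ in a sequence increasing to $k^*$. Since $v(x)\le\ell_p(x)$, we have $\delta(a_p,x)\to k^*$. Along a subsequence, $(a_p,a_c,x)\to(y,y',x_0)$, where
\[
\delta(y,x_0)=k^*,\qquad\bar v(x_0)=\bar v(y')+\beta(x_0-y')-k_c.
\]
In particular $y,y'<x_0$. By Lemma \ref{lem_smooth}, $\bar v$ is differentiable at $x_0$. The first equality gives $\bar v'(x_0)=1$. The second, together with $M_c\bar v=\bar v$, gives $\bar v'(x_0)=\beta$, a contradiction. So, for $k_p$ slightly below $k^*$, the band $P$ misses the half-line $C$. The last claim follows from Lemma \ref{lem_interval}(1).
\end{proof}

\subsection{The expression for $v$ in terms of scale functions}
For $x\le z$, let $\cW(x,z)$ be the unique locally bounded solution of
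\begin{equation}\label{omega}
\cW(x,z)=W^{(q)}(z-x)+r\int_x^zW^{(q)}(y-x)1_P(y)\cW(y,z)\diff y,
\end{equation}
and let $\cW(x,z):=0$ for $x>z$. This function was introduced in \cite{LRZ}, and it is an explicit combination of $W^{(q)}$ and $W^{(q+r)}$; see \cite[(3.5)]{LP}. For example, if $P=[b_p,\infty)$, then $\cW(y,z)=W^{(q+r)}(z-y)$ for $y\in P$, and \eqref{omega} gives the remaining values. Applied to $z-X$, Theorem 2.1 and Remark 3 of \cite{LP} state that
\begin{equation}\label{exit}
\frac{\cW(x,z)}{\cW(x',z)}=\E_x\Big[\ee^{-q\tau_{x'}-r\int_0^{\tau_{x'}}1_P(X(t))\diff t};\ \overline X(\tau_{x'})\le z\Big],\quad x'<x\le z.
\end{equation}
The following lemma is also proved in Appendix \ref{app}.

\begin{lemma}\label{lem_volterra}
Let $0\le x_0<b$. Let $u$ be Lipschitz on $[x_0,\infty)$ and zero on $[b,\infty)$, and let $H$ be bounded and measurable on $(x_0,b)$. Then $(q-\cL)u=H1_{(x_0,b)}$ on $(x_0,\infty)$ if and only if
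\begin{equation}\label{volterra}
u(x)=-\int_x^bW^{(q)}(z-x)H(z)\diff z,\quad x_0\le x\le b.
\end{equation}
For bounded measurable $u$ and $G$, and $H=G-ru1_P$, equation \eqref{volterra} is equivalent to $u(x)=-\int_x^b\cW(x,z)G(z)\diff z$ on $[x_0,b]$.
\end{lemma}

\begin{theorem}\label{thm_formula}
Suppose that each menu has one tariff.
\begin{enumerate}
\item If $C$ is bounded or empty (put $d_c:=0$ in the latter case), then
\[
v(x)=\Psi(x)-r\int_x^{x\vee b_p}W^{(q)}(z-x)(\Psi-\ell_p)(z)\diff z,\quad x\ge d_c,
\]
where $\Psi(x):=\theta\big(\ell_p(x)+\mu/(q+r)\big)+\kappa\,\ee^{-\Phi(q+r)x}$ for a constant $\kappa$.
\item If $C\ne\varnothing$, then
\begin{equation}\label{formula}
v(x)=\ell_c(x)-\int_x^{x\vee b_c}\cW(x,z)G(z)\diff z,\quad0\le x<d_c,
\end{equation}
where
\[
G(z):=\beta\mu-q\ell_c(z)+r(\ell_p-\ell_c)(z)1_P(z)+\int_{(d_c-z,\infty)}(v-\ell_c)(z+y)\Pi(\diff y).
\]
The last integral is zero if $d_c=\infty$, and is given by {\rm(1)} otherwise.
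\item We have $v(0)=0$, and the following conditions hold for the nonempty bands.
\begin{enumerate}
\item[$\mathbf C_a$:] $v(a_j)=\ell_j(a_j)+k_j$ and $v'_+(a_j)\le\beta_j$, with equality if $a_j>0$.
\item[$\mathbf C_p$:] $v=\ell_p$ at the finite endpoints of $P$.
\item[$\mathbf C_b$:] If $k_c=0$, then $G(b_c)\le0$, with equality if $b_c>0$.
\item[$\mathbf C_d$:] If $d_c<\infty$, then $v(d_c)=\ell_c(d_c)$ and $v'_+(d_c)=\beta$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Proposition \ref{prop_regimes}, $P=[b_p,\infty)$. Let $x_1:=d_c\vee b_p$ and $w:=v-\theta(\ell_p+\mu/(q+r))$. By \eqref{eq_affine}, $(q+r-\cL)w=0$ on $(x_1,\infty)$. Apply Dynkin's formula to $w^\rho$ up to $\tau_{x_1}$, use \eqref{passage}, and let the mollifier shrink. This gives $w(x)=w(x_1)\ee^{-\Phi(q+r)(x-x_1)}$ for $x\ge x_1$, so $v=\Psi$ there for a suitable $\kappa$.

Since $(q-\cL)\Psi=r(\ell_p-\Psi)$, we have $(q-\cL)(v-\Psi)=r(\Psi-\ell_p)1_{(0,b_p)}$ on $(d_c,\infty)$. If $d_c<b_p$, Lemma \ref{lem_volterra} gives the formula on $[d_c,b_p]$.

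(2) Write $v=\ell_c+u+\tilde u$, where $u:=(v-\ell_c)1_{[0,b_c]}$ and $\tilde u:=(v-\ell_c)1_{[d_c,\infty)}$ are Lipschitz. On $(0,d_c)$, the distribution $\cL\tilde u$ is the integral in the definition of $G$. So \eqref{eq_affine} becomes
\[
(q-\cL)u=H+f\ \text{ on }(0,d_c),\qquad H:=G-ru1_P.
\]
On $(b_c,\infty)$ we have $(q-\cL)u=0$. Therefore $f=-H$ a.e.\ on $(b_c,d_c)$, and $(q-\cL)u=H1_{(0,b_c)}$ on $(0,\infty)$. Lemma \ref{lem_volterra} yields \eqref{formula}.

(3) If $a_j>0$, the left derivative of $v$ at $a_j$ is at least $\beta_j$. It is at most $v'_+(a_j)$, because $v(x)+\Lambda x\log x$ is convex. With \eqref{select}, this proves $\mathbf C_a$. Condition $\mathbf C_p$ follows from continuity and $v(a_p)\ge\ell_p(a_p)$.

The function $H=\beta\mu-q\ell_c+r(M_pv-v)+\cL\tilde u$ is continuous on $[0,d_c)$. As $f\ge0$, we get $G(b_c)=H(b_c)\le0$. If $b_c>0$ and $H(b_c)<0$, then \eqref{volterra} gives $v>\ell_c$ just below $b_c$. For $k_c=0$ this is impossible, since $v'_+>\beta$ below $a_c=b_c$. This proves $\mathbf C_b$.

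The continuous function in Lemma \ref{lem_smooth} is at most $\beta$ on $(b_c,d_c)$, and equals $v'$ on $(d_c,\infty)$. Hence $v'_+(d_c)\le\beta$, and \eqref{contact} completes $\mathbf C_d$.
\end{proof}

\subsection{Sufficiency of the fit conditions}
Let $\theta<\beta<1$, which is the range covered by \cite[Theorem 7.1]{PY}. A \emph{candidate} consists of affine functions $\ell_p,\ell_c$ with slopes $1,\beta$, and levels $0\le a_j\le b_j<\infty$ such that $a_j=b_j$ if and only if $k_j=0$. Its bands are $P=[b_p,\infty)$ and $C=[b_c,\infty)$. Its function $\varphi$ is the right side of \eqref{formula} with $d_c=\infty$.

\begin{theorem}\label{thm_converse}
Let $\theta<\beta<1$ and $k_p,k_c\ge0$. There is a candidate whose function satisfies $\varphi(0)=0$, $\mathbf C_a$, $\mathbf C_p$ and $\mathbf C_b$. For every such candidate, $\varphi=v$ and the associated hybrid band strategy is optimal.
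\end{theorem}

\begin{proof}
Existence follows from Proposition \ref{prop_regimes} and Theorem \ref{thm_formula}. Given such a candidate, write $b:=b_c$ and $u:=\varphi-\ell_c$. By the last part of Lemma \ref{lem_volterra}, \eqref{volterra} holds on $[0,b]$ with
\[
H:=\beta\mu-q\ell_c+r(\ell_p-\varphi)1_P.
\]
Since $W^{(q)}$ is monotone and $H$ is bounded on $[0,b]$, the function $u$ is Lipschitz. By $\mathbf C_p$, so is $H$. Moreover $H(b)=G(b)$ and, a.e.,
\[
H'=-\alpha-ru'1_P,\qquad\alpha:=q\beta-r(1-\beta)1_P>0.
\]
Differentiating $u(x)=-\int_0^{b-x}W^{(q)}(y)H(x+y)\diff y$ gives
\[
u'(x)=G(b)W^{(q)}(b-x)+\int_x^bW^{(q)}(z-x)\big(\alpha+ru'1_P\big)(z)\diff z,\quad0\le x<b.
\]
Solving this Volterra equation by means of \eqref{omega}, we find
\begin{equation}\label{slope}
\frac{u'(x)}{\cW(x,b)}=G(b)+\int_0^b\frac{\cW(x,z)}{\cW(x,b)}\alpha(z)\diff z,\quad0\le x<b.
\end{equation}
The right side of \eqref{exit} is at most one and is nondecreasing in $z$. Hence $\cW(x,b)$ and $\cW(x,z)/\cW(x,b)$, for $z\le b$, are nonincreasing in $x<b$. So \eqref{slope} is nonincreasing in $x$, and so is $(u'_+)^+$ on $[0,\infty)$.

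If $k_c>0$, then $a_c<b$, and $\mathbf C_a$ together with \eqref{slope} gives $G(b)\le0$. If $k_c=0$, this inequality is part of $\mathbf C_b$, which also gives $u'\ge0$ on $[0,b)$. In both cases, the monotonicity just proved and $\mathbf C_a$ show that $a_p\le a_c$ and that, for $j=p,c$,
\[
\varphi'_+\ge\beta_j\ \text{ on }[0,a_j),\qquad\varphi'_+\le\beta_j\ \text{ on }[a_j,\infty).
\]
Thus $M_j\varphi=\varphi$ on $[0,a_j]$ and $M_j\varphi=\varphi\vee\ell_j$ on $[a_j,\infty)$. On the latter set $\varphi-\ell_j$ is nonincreasing and vanishes at $b_j$. It follows that $M_p\varphi-\varphi=(\ell_p-\varphi)1_P$ and $M_c\varphi=\varphi$.

By Lemma \ref{lem_volterra},
\[
(q-\cL)\varphi=r(M_p\varphi-\varphi)-H1_{[b,\infty)}.
\]
We have $H(b)\le0$ and $H'=-\alpha$ on $(b,\infty)$, so \eqref{HJB} holds with $f=-H1_{[b,\infty)}$. Since $a_p\le a_c$, conditions (B1) and (B2) hold. The strategy satisfies (a)--(d) as in the proof of Theorem \ref{thm_main}, and Lemma \ref{lem_ver} applies.
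\end{proof}

\begin{remark}
Let $k_p=k_c=0$, $\mu>0$ and $\theta<\beta<1$. Then $\pi^*$ is the hybrid barrier strategy with barriers $a=a_p$ and $b=a_c$, so we recover \cite[Theorem 7.1]{PY}. Here $b>0$, since otherwise $G(0)=\beta\mu>0$. By $\mathbf C_b$ and \eqref{slope},
\[
v'(x)=\theta+(\beta-\theta)Z^{(q+r)}(b-x),\quad a<x<b,
\]
where $Z^{(\lambda)}(y):=1+\lambda\int_0^yW^{(\lambda)}(z)\diff z$. For $a>0$, the condition $v'(a)=1$ becomes $Z^{(q+r)}(b-a)=q/(\beta(q+r)-r)$, which is the equation for $b-a$ obtained in \cite{PY}.
\end{remark}

\appendix
\section{Proofs of Lemmas \ref{lem_smooth} and \ref{lem_volterra}}\label{app}

\subsection{Proof of Lemma \ref{lem_smooth}}
Let $F:=r(M_pv-v)+f\ge0$. By \eqref{HJB} and Dynkin's formula, $v^\rho(x)=R_qF^\rho(x)+v^\rho(0)\ee^{-\Phi(q)x}$. Differentiate this using \eqref{resolvent}. As $\rho$ is arbitrary, we get
\[
v'(x)+\Phi(q)v(x)=\frac{\Phi(q)}q\E[F(x+S_q)]=W^{(q)}(0)F(x)+\int_0^\infty F(x+z)\zeta(z)\diff z
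\]
for a.e.\ $x>0$. Here, by \eqref{lawS}, $\zeta\ge0$ and $\int_0^\infty(1+z)\zeta(z)\diff z<\infty$. The function $F(y)/(1+y)$ is bounded on $[\delta,\infty)$ for every $\delta>0$. By the continuity of translations in $L^1((1+|z|)\diff z)$, the last integral in the display is continuous in $x>0$. Since $F-f$ is continuous, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem_volterra}}
Let $\mathcal K\chi(x):=\int_0^\infty W^{(q)}(z)\chi(x+z)\diff z$. For $\chi\in C_c^\infty(\R)$ and $\xi>\Phi(q)$, consider the transform $\int_\R\ee^{\xi x}\chi(x)\diff x$. Applying $\cL-q$ multiplies it by $\psi(\xi)-q$, and applying $\mathcal K$ multiplies it by $1/(\psi(\xi)-q)$. Hence
\[
\mathcal K(\cL-q)\chi=(\cL-q)\mathcal K\chi=\chi.
\]
At a point $x$, both operators use only the values of $\chi$ on $[x,\infty)$. They are therefore mutually inverse on smooth functions on $(x_0,\infty)$ that vanish for large $x$. They also commute with $\chi\mapsto\chi^\rho$. Applying this to $u^\rho$ and $(H1_{(x_0,b)})^\rho$ proves the first claim, since both sides of \eqref{volterra} are continuous.

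For $H=G-ru1_P$, equation \eqref{volterra} is a linear Volterra equation with bounded kernel, so it has a unique bounded solution. By \eqref{omega} and Fubini's theorem, this solution is $-\int_x^b\cW(x,z)G(z)\diff z$. \qed

\end{document}
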